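# SHORT LIFT-AND-PROJECT PROOFS FROM BINARY EXPANSIONS IN FIXED INTEGER DIMENSION

Claude

*Autonomous unpublished manuscript*

We write each of the $p$ general integer variables of a bounded mixed-integer linear program with $k$ bits, and add the linearized products of pairs of bits that belong to the same variable. We prove that, for fixed $p$, every inequality valid for the mixed-integer hull then follows from $O(k^{10p+2})$ lift-and-project cuts, each obtained from the disjunction on a single bit. The number of cuts does not depend on the coefficients, the number of constraints, or the number of continuous variables. Without the products, $2^{\Omega(\sqrt k)}$ cuts can be necessary for $p=2$. A data-independent selection of the products must contain $\Omega(k^2/\log^4k)$ of them to guarantee a polynomial bound.

## 1. INTRODUCTION

A bounded integer variable can be replaced by binary variables, after which the cutting planes of mixed 0-1 programming become available. In this paper we show that one such replacement makes the simplest of these cutting planes exponentially more efficient, provided the number of integer variables is fixed.

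For real data $A$, $b$, $c$, consider

$$\text{minimize } c^Tx\quad\text{subject to } x\in K^0, \tag{MILP}$$

where

$$K=\{x\in\mathbb R^n\mid Ax\le b\},\qquad K^0=\{x\in K\mid x_1,\dots,x_p\in\mathbb Z\}.$$

Throughout, $K$ is a polytope on which $0\le x_j\le M=2^k-1$ for $j\le p$, and $k\ge1$.

For fixed $p$ and rational data, Lenstra (1983) solves MILP in polynomial time by branching in directions adapted to the data. The known short cutting-plane proofs also use general directions. Examples are the infeasibility proofs of Cook et al. (1987) and the polynomial bound on pure-integer split rank of Bhardwaj and Narayanan (2026). Cuts from disjunctions on single variables are much weaker. They may converge only in the limit (Owen and Mehrotra 2001), or need exponentially many steps in dimension three (Basu et al. 2020). With continuous variables, even general split cuts need not terminate (Cook et al. 1990).

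After a binary expansion, the lift-and-project cuts of Balas et al. (1993) do terminate, but enumeration only bounds their number by $2^{pk}$. Owen and Mehrotra (2002) showed that nearly every bit has to be convexified, and advised against such expansions unless the new variables receive special treatment. Later work compared expansions through closures and ranks (Roy 2007, Bonami and Margot 2015, Dash et al. 2018, Aprile et al. 2021). For example, Bonami and Margot obtain the hull of a two-variable integer program with rank-two cuts, on an expansion that has $M$ binary variables for each integer variable. These results leave open the *number of cuts* needed. We know of no earlier data-independent expansion for which this number was shown to be polynomial in $k$, even for $p=2$.

We study the expansion that keeps the $k$ bits of each variable together with the pairwise products of those bits. It ignores the data and never couples two different variables. We prove three results.

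1. For fixed $p$, every valid inequality can be derived with $O(k^{10p+2})$ lift-and-project cuts and no branching (Theorem 3).
2. For fixed $p$, every split cut can be derived exactly, with a number of lift-and-project cuts polynomial in $k$ and in the bit length of the split direction. For a fixed direction, $O(k)$ cuts suffice even without the products (Theorem 5).
3. Without the products, a two-variable program can require $2^{\Omega(\sqrt k)}$ cuts. If a subset of the products is chosen independently of the data, a polynomial bound requires $\Omega(k^2/\log^4k)$ of them (Theorem 11).

The upper bounds assert that short derivations exist. They do not bound the encoding length of the cuts, and they do not analyze a rule for selecting cuts.

Several ingredients have precedents. The counting argument in §4.1 uses the induction on partial sums of Grigoriev et al. (2002). Reading a sum through a narrow window of digits is related to the critical strips of Beame and Liew (2019). Hirsch and Sluch (2026) use a digit-by-digit argument to replace general splits by 0-1 splits. Their proofs may store disjunctions of inequalities, whereas ours store only linear inequalities. In §4.3 we use Diophantine approximation as in Frank and Tardos (1987) and Dadush and Tiwari (2020), and we enumerate residues as in Dadush et al. (2023).

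Section 2 defines the expansions and the derivations, and §3 treats an example. We prove the upper bounds in §4 and the lower bounds in §5.

## 2. BINARY REFORMULATIONS AND DERIVATIONS

### 2.1. Compact and Product Expansions

The *compact expansion* $K_B$ consists of the points $(x,u)$ with $x\in K$ and

$$x_j=\sum_{i=0}^{k-1}2^iu^j_i,\qquad 0\le u^j_i\le1\qquad(j=1,\dots,p). \tag{1}$$

We call the variables $u_i^j$ *bits*. The *product expansion* $K_P$ also has a variable $w^j_{il}$ for each $j\le p$ and $i<l$, subject to

$$0\le w^j_{il},\qquad w^j_{il}\le u^j_i,\qquad w^j_{il}\le u^j_l,\qquad u^j_i+u^j_l-1\le w^j_{il}. \tag{2}$$

These are the usual linearization constraints for $u^j_iu^j_l$ (see Sherali and Adams 1990). The rows of $Ax\le b$ are not multiplied by anything.

The polytope $K_P$ projects onto $K_B$. Thus branching on bits, or convexifying completely with respect to bits, has the same effect on $x$ in both expansions. The difference appears only when cuts are counted.

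### 2.2. Derivations and Case Analyses

Let $S$ be a polytope whose points satisfy (1), and let $f$ be affine. The inequality $f\le0$ is a *lift-and-project cut* for $S$, or simply a *cut*, if for some bit $u$ it is valid for both $S\cap\{u=0\}$ and $S\cap\{u=1\}$.

A *derivation of length $T$* is a sequence $S=S_0\supseteq\dots\supseteq S_T$ in which $S_t$ is obtained by adding one cut for $S_{t-1}$. It *derives* every inequality valid for $S_T$. Infeasibility corresponds to the inequality $1\le0$. The cuts of a derivation from $S$ also form a derivation from any subset of $S$.

The next lemma is standard (Dash 2005, Basu et al. 2020).

**Lemma 1.** *Let $\rho$ be affine and nonnegative on $S$. For every derivation from the face $S\cap\{\rho=0\}$ that ends in $F$, there is a derivation of the same length from $S$ that ends in a polytope $S'$ with $S'\cap\{\rho=0\}=F$.*

**Proof.** It suffices to treat one cut $f\le0$, obtained from a bit $u$. At each vertex of $S\cap\{u=0\}$ or $S\cap\{u=1\}$, either $f\le0$ or $\rho>0$. Hence $f-\lambda\rho\le0$ is a cut for $S$ when $\lambda$ is large. On the face it coincides with $f\le0$. □

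By induction, a branch-and-cut tree that branches on bits and adds such cuts locally yields a derivation, with one cut for each branching or local cut. Our lower bounds therefore apply to these trees as well.

A *case analysis of size $N$* for $S$ is a family of at most $N$ affine functions $\rho_\alpha$, nonnegative on $S$, with the following property. For every polytope $S'\subseteq S$, any inequality valid for all the faces $S'\cap\{\rho_\alpha=0\}$ can be derived from $S'$ with at most $N-1$ cuts. We call these faces the *cases*. A case analysis remains one as further cuts are added. For a bit $u$, the pair $(u,1-u)$ is a case analysis of size 2.

**Lemma 2.** *If $(\rho_\alpha)$ and $(\rho'_\beta)$ are case analyses of sizes $N$ and $N'$, then $(\rho_\alpha+\rho'_\beta)$ is a case analysis of size $NN'$.*

**Proof.** The new cases are the pairwise intersections of the old ones. Apply the second analysis within each case of the first, lift by Lemma 1, and then apply the first analysis. This takes at most $N(N'-1)+N-1$ cuts. □

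In particular, fixing $r$ bits in all possible ways is a case analysis of size $2^r$.

## 3. COUNTING CUTS FOR AN EXAMPLE MILP

Let $p=n=2$ and

$$K=\{x\in[0,M]^2\mid \tfrac13\le x_1-x_2\le\tfrac23\}.$$

Then $K^0$ is empty. In the original variables, the only variable disjunction that can remove the point $(t+\frac12,t)$ is $x_1\le t$ or $x_1\ge t+1$. Hence $M$ cuts are needed. The full expansion has one indicator variable for each value. There the same point has a lifting in which only two indicators are fractional, so at least $M/2$ cuts are needed.

Branching on bits does no better. Suppose that $(t,t)$ and $(t',t')$, with $t<t'$, both agree with the bits fixed at a leaf. Then so does $(t',t)$, and the relaxation at that leaf contains a point with $x_1-x_2=\frac12$. A tree without cuts thus has at least $2^k$ leaves.

On the other hand, $6k$ cuts suffice in $K_B$. Suppose that $u^1_l=u^2_l$ has been derived for all $l>i$. If $(u^1_i,u^2_i)$ is $(1,0)$ or $(0,1)$, then $|x_1-x_2|\ge1$, so these two cases are empty. Three cuts give $u^1_i\le u^2_i$, and three more give the reverse inequality. After position 0 we have $x_1=x_2$, and the polytope is empty.

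Every bit is used here, in agreement with Owen and Mehrotra (2002), yet there are few cuts. The example is special because it has no carries, no large coefficients, and no continuous variables. The next section removes all three restrictions.

## 4. PROPERTIES OF THE PRODUCT EXPANSION

Our main result is the following.

**Theorem 3.** *For each $p$ there is a constant $C_p$ such that, for every $k\ge1$ and every polytope $K\subseteq[0,2^k-1]^p\times\mathbb R^{n-p}$, each linear inequality valid for $K^0$ can be derived from $K_P$ with at most $C_p\,k^{10p+2}$ lift-and-project cuts.*

In §4.1 we show that the products allow us to count within one variable. In §4.2 we use counting to derive arbitrary split cuts. In §4.3 we show that few split cuts are needed once some low-order bits are fixed. These steps are combined in §4.4.

We use two forms of Farkas' lemma for a polytope $S$. If $f\le0$ on $S\cap\{H\le0\}$, then $f\le\sigma H$ on $S$ for some $\sigma\ge0$. If $y$ is an affine map and $f\le0$ on $S\cap\{y=0\}$, then $f\le g^Ty$ on $S$ for some vector $g$. Since $S$ is bounded, both statements also hold when the intersection is empty.

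### 4.1. Counting Within One Variable

A *counter* is a form $W=\sum_{i=0}^{k-1}\omega_iu^j_i$ in the bits of one variable, with nonnegative integer weights.

**Lemma 4.** *Let the points of $S$ satisfy (1) and (2), and let $W$ be a counter with $\sum_i\omega_i\le\Omega$, where $\Omega$ is an integer. After at most $2k(\Omega+1)$ cuts there is a case analysis of size $k(\Omega+1)+1$ such that, on each case, $W$ is constant and equal to one of its values on $\{0,1\}^k$.*

**Proof.** Omit the index $j$ and put $W_h=\sum_{i<h}\omega_iu_i$. For a quadratic polynomial $P$ in the bits, let $[P]$ be the affine function obtained by replacing $u_i^2$ with $u_i$ and $u_iu_l$ with $w_{il}$. If $u_h=\beta\in\{0,1\}$, then (2) forces $w_{ih}=\beta u_i$. Hence, for every univariate quadratic $P$,

$$[P(W_{h+1})]=[P(W_h+\beta\omega_h)]\quad\text{on } S\cap\{u_h=\beta\}. \tag{3}$$

For $h=0,\dots,k$ in turn, we derive

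$$[(W_h-s)(W_h-s-1)]\ge0\quad\text{for all integers } s \text{ with } -1-\sum_{i\ge h}\omega_i\le s\le\Omega .$$

For $h=0$ this says $s(s+1)\ge0$. By (3), each inequality for $h+1$ is a cut obtained from $u_h$. There are at most $2k(\Omega+1)$ of these cuts.

For $0\le s\le\Omega$, the inequalities for $s$ and $s-1$ give

$$\rho_{h,s}:=[(W_h-s)^2]\ge|W_h-s|.$$

Let $I_h$ be the set of values of $W_h$ on $\{0,1\}^k$. We claim that $(\rho_{k,s})_{s\in I_k}$ is the required case analysis. Certainly $W=s$ wherever $\rho_{k,s}=0$.

Suppose that $f\le0$ holds on the faces $\{\rho_{h+1,s}=0\}$, $s\in I_{h+1}$, of the current polytope. Let $s\in I_h$. By (3), the conditions $\rho_{h,s}=0$ and $u_h=\beta$ imply $\rho_{h+1,s+\beta\omega_h}=0$. Thus $f\le0$ is a cut for the face $\{\rho_{h,s}=0\}$, and we lift it by Lemma 1. Descending from $h=k-1$ to $h=0$ takes at most $k(\Omega+1)$ cuts. Since $\rho_{0,0}$ is identically zero, this derives $f\le0$. □

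### 4.2. Deriving a Split Cut

Let $H=a_0+\sum_{j\le p}a_jx_j$ have integer coefficients, with $\Delta=\sum_{j=1}^p|a_j|\ge1$. An inequality is a *split cut* for $S$ from $H$ if it is valid for both $S\cap\{H\le0\}$ and $S\cap\{H\ge1\}$. Put $L=k+\lceil\log_2\Delta\rceil+2$.

**Theorem 5.** *Let $S$ be a polytope whose points satisfy (1). Every split cut for $S$ from $H$ can be derived with at most $4LN^2$ cuts, where $N=(12\Delta)^p$. If the points of $S$ also satisfy (2), one may instead take $N=(30pk^5)^p$.*

The form $H$ involves several variables and has exponentially many values, so Lemma 4 does not apply to it. We can, however, locate $H$ approximately modulo each power of two. For $m\ge0$ define

$$H_m=\sum_{j=1}^p\operatorname{sgn}(a_j)\sum_{i=0}^{k-1}\big\lfloor|a_j|2^{i-m}\big\rfloor u^j_i,\qquad \Phi_m=2^{-m}(H-a_0)-H_m,$$

and let $D_m=H_{m-1}-2H_m$ for $m\ge1$. Up to the factor $\operatorname{sgn}(a_j)$, the coefficient of $u^j_i$ in $\Phi_m$ is the fractional part of $|a_j|2^{i-m}$, and its coefficient in $D_m$ is 0 or 1.

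**Lemma 6.** *Let $N$ be as in Theorem 5 and let $m\ge3$. After at most $N^2$ cuts there is a case analysis $\mathcal C_m$ of size $N$ such that, on each case:*

*(i) $D_m$ is an integer constant;*

*(ii) $\Phi_m$ lies in an interval of length $1/6$;*

*(iii) if $m=3$, then $8\Phi_3$ is an integer constant.*

**Proof.** First assume only (1). Let $t=\lceil\log_2(6\Delta)\rceil\ge3$, and fix all bits in positions $m-t\le i<m$. This case analysis has size at most $2^{pt}\le(12\Delta)^p$. Bits with $i\ge m$ occur in neither $D_m$ nor $\Phi_m$. Bits with $i<m-t$ do not occur in $D_m$, and their coefficients in $\Phi_m$ have absolute sum at most $\Delta2^{-t}\le1/6$. For $m=3$ there are no such bits, and all coefficients of $8\Phi_3$ are integers.

Now assume (2) as well. For each $j$ use two counters. The weights of the first are the absolute values of the coefficients of $u^j$ in $D_m$. The weights of the second are the absolute values of the coefficients of $u^j$ in $8pk\,\Phi_m$, rounded down. The two weight sums are at most $k$ and $8pk^2$.

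By Lemmas 2 and 4, after at most $22p^2k^3\le N^2$ cuts we can fix all $2p$ counters with a case analysis of size $(3k^2\cdot10pk^3)^p=N$. This gives (i). Rounding changes each of the $pk$ coefficients of $\Phi_m$ by less than $1/(8pk)$, which gives (ii). For $m=3$ there is no rounding and the weights of the second counters are multiples of $pk$, which gives (iii). □

**Proof of Theorem 5.** Let $f\le0$ be the split cut. By Farkas' lemma there are $\sigma,\tau\ge0$ with

$$f\le\sigma H\quad\text{and}\quad f\le\tau(1-H)\quad\text{on } S. \tag{4}$$

We may assume that $\sigma+\tau>0$ and that $0<H<1$ somewhere on $S$, since otherwise $f\le0$ is already valid. Put

$$\lambda=\frac{\sigma-\tau}2,\qquad \mu=\frac{\sigma+\tau}2,\qquad \theta=\frac{\tau}{\sigma+\tau},\qquad \nu=\frac{\tau/2+\lambda H-f}{\mu}.$$

For real $r$ we have $\tau/2+\lambda r-\mu|r-\theta|=\min\{\sigma r,\tau(1-r)\}$. Therefore, for any affine function $E$ and at any point,

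$$\nu\ge|H-E-\theta|\iff f-\lambda E\le\min\{\sigma(H-E),\ \tau(1-H+E)\}. \tag{5}$$

In particular, (4) says that $\nu\ge|H-\theta|$.

Prepare $\mathcal C_3,\dots,\mathcal C_L$ by Lemma 6. Define

$$G_m=2^{-m}(H-\theta)-H_m,\qquad d_m=2^m\operatorname{dist}(G_m,\mathbb Z).$$

Since $G_{m-1}=2G_m-D_m$, property (i) gives

$$d_{m-1}\le d_m\quad\text{on every case of }\mathcal C_m. \tag{6}$$

Call a case of $\mathcal C_m$ *central* if there is an integer $\ell$ with $|G_m-\ell|\le1/3$ throughout that case. To a central case we attach the affine functions

$$E=2^m(H_m+\ell),\qquad R=H-E-\theta.$$

On that case $d_m=|R|\le2^m/3$. The function $G_m$ differs from $\Phi_m$ by a constant, so by (ii) every noncentral case satisfies $d_m\ge2^m/6$ throughout. We keep this classification as the polytope shrinks.

We have $H_L=0$ and $|H-\theta|\le\Delta2^k\le2^L/4$ on $S$. Hence every case of $\mathcal C_L$ is central, with $\ell=0$ and $E=0$.

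*Downward pass.* For $m=L,L-1,\dots,3$ we derive

$$\nu\ge|R|\ \text{ on each central case of }\mathcal C_m,\qquad \nu\ge2^m/6\ \text{ on each noncentral case.} \tag{7}$$

These are at most two linear inequalities per case. For $m=L$ they are (4).

Assume (7) for $m$, and fix a case $F'$ of $\mathcal C_{m-1}$. The lower bound on $\nu$ required on $F'$ is pointwise at most $\min\{d_{m-1},2^{m-1}/3\}$. Let $F$ be any case of $\mathcal C_m$. If $F$ is central, then $\nu\ge d_m\ge d_{m-1}$ on $F$ by (6). Otherwise $\nu\ge2^m/6=2^{m-1}/3$ on $F$.

The required inequalities thus hold on every $F'\cap F$. We derive them on $F'$ by the analysis $\mathcal C_m$ and lift by Lemma 1. Each level takes at most $2N^2$ cuts.

By (5) and (7), on a central case we now have

$$f\le\lambda E\quad\text{at every point where } H-E\notin(0,1). \tag{8}$$

Since $0\le\theta\le1$, this includes every point with $|R|\ge1$.

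*Upward pass.* For $m=3,\dots,L$ we derive

$$f\le\lambda E\quad\text{on each central case of }\mathcal C_m. \tag{9}$$

For $m=3$, the function $H-E=a_0+8\Phi_3-8\ell$ is an integer by (iii), so (8) applies.

Let $m\ge4$, let $F$ be a central case of $\mathcal C_m$ with functions $E,R$, and let $F'$ be a case of $\mathcal C_{m-1}$. We check that $f\le\lambda E$ on $F\cap F'$.

If $F'$ is noncentral, then $|R|=d_m\ge d_{m-1}\ge2^{m-1}/6>1$ there, and (8) applies. If $F'$ is central, with data $\ell',E',R'$, then

$$E-E'=2^{m-1}(2\ell-\ell'-D_m)$$

is a constant integer multiple of $2^{m-1}$ on $F\cap F'$. If it is zero, we use (9) for $F'$. Otherwise $|R|\ge2^{m-1}-|R'|\ge\frac23\,2^{m-1}>1$, and (8) applies again.

The analysis $\mathcal C_{m-1}$ and Lemma 1 now give (9), with at most $N^2$ cuts for the level.

For $m=L$, (9) says that $f\le0$ on every case. One more use of $\mathcal C_L$ derives $f\le0$. Including the preparation, we have used at most $4LN^2$ cuts. □

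Theorem 5 already has a consequence for the compact expansion.

**Corollary 7.** *Let $p=n$ and fix an integral matrix $A$. For every $b$ and $k$ with $K\subseteq[0,2^k-1]^n$, there is a derivation from $K_B$ of length $O(k)$ whose last polytope projects onto $\operatorname{conv}(K^0)$. The constant depends only on $A$.*

**Proof.** Chvátal-Gomory cuts are split cuts, and we first use them to round $b$ down. The Chvátal closure of the resulting system is described by cuts with integral normals $A^T\lambda$, $0\le\lambda\le1$. These normals form a finite set that depends only on $A$. The same therefore holds for any fixed number of successive closures.

For integral $b$, the number of closures needed to reach the integer hull is bounded in terms of $A$ alone (Cook et al. 1986; Schrijver 1986, Theorem 23.4). Apply Theorem 5 to each of these boundedly many cuts. □

The order $k$ is best possible. In the example of §3, the point $(\frac12,0)$ has, for each bit of $x_1$, a lifting in which only that bit is fractional. Every one of these $k$ bits must therefore be used.

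### 4.3. Split Derivations on a Residue Class

Split cuts alone cannot prove every valid inequality. Fixing the residue of the integer variables modulo $q$ removes this obstacle. We write them as $r+qz$, with $r$ fixed, and split on $z$. The target inequality then holds whenever $z$ lies in the finer lattice $q^{-1}\mathbb Z^p$.

In this subsection, a number or array is *moderate* if its entries have absolute value at most $2^{O(k)}$. All implied constants depend only on $p$.

**Proposition 8.** *For each $p$ there is a power of two $q$ with the following property. Let $S$ be a polytope, let $z$ be an affine map from $S$ into $[0,2^k]^p$, and let $f$ be affine. If $f\le0$ at all points of $S$ with $z\in q^{-1}\mathbb Z^p$, then $f\le0$ follows from $O(k)$ successive split cuts, obtained from integral affine functions of $z$ with moderate coefficients.*

We use two classical facts. The first is the flatness theorem. There is a constant $F_p$ such that every nonempty bounded convex set in $\mathbb R^d$, $1\le d\le p$, without integer points has width at most $F_p$ along some nonzero integer vector (see Barvinok 2002, Chapter VII). The theorem is usually stated for convex bodies. For a general set, shrink its closure by a factor of two about a relative interior point and thicken the result slightly.

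The second is a form of Dirichlet's theorem. For a nonzero vector $g$ with at most $p$ coordinates and an integer $Q\ge2$, we can write

$$g=sv+e,\qquad v\text{ integral},\quad 1\le\|v\|_\infty\le Q^p,\quad s\ge\frac{\|g\|_\infty}{Q^p},\quad \|e\|_\infty\le \frac sQ, \tag{10}$$

where $e$ has strictly smaller support than $g$. To see this, choose an integer $d$ with $1\le d\le Q^p$ such that $dg/\|g\|_\infty$ is within $1/Q$ of an integer vector $v$ in every coordinate. Then put $s=\|g\|_\infty/d$.

The next lemma removes the dependence on the data.

**Lemma 9.** *Let $y$ be a vector of at most $p$ integral affine functions of $z$, with $\|y\|_\infty\le Y$ on $S$ for a positive integer $Y$. Put $Q=4pY$. If $f\le1$ and $f\le g^Ty$ on $S$, then at most $3p$ split cuts yield an inequality $f\le\bar g^Ty$ with $\|\bar g\|_\infty\le Q^{p(p+1)}$. The splits are on forms $v^Ty$ with $\|v\|_\infty\le Q^p$.*

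**Proof.** We use induction on the size $r$ of the support of $g$, with the bounds $3r$ and $Q^{r(p+1)}$. If $r=0$ or $\|g\|_\infty\le4Q^p$, there is nothing to do. Otherwise apply (10). Then $s\ge4$ and $|e^Ty|\le s/4$ on $S$. We claim that

$$f\le1+\tfrac s2v^Ty\qquad\text{and}\qquad f\le\tfrac s2v^Ty+e^Ty$$

are split cuts. The first follows from $f\le1$ when $v^Ty\ge0$, and from $f\le sv^Ty+s/4$ when $v^Ty\le-1$. The second follows from $f\le g^Ty$ when $v^Ty\le0$. When $v^Ty\ge1$, its right-hand side is at least $s/4\ge1$.

Apply the induction hypothesis to $f-\frac s2v^Ty$ and $e$. We obtain $f\le\frac s2v^Ty+\bar e^Ty$ with $\|\bar e\|_\infty\le B:=Q^{(r-1)(p+1)}$.

Let $s'=\min\{s/2,\,1+pYB\}$. If $s'<s/2$, then $f\le s'v^Ty+\bar e^Ty$ is a split cut. Indeed, it follows from the preceding inequality when $v^Ty\le0$, and from $f\le1$ when $v^Ty\ge1$. Finally, $\bar g=s'v+\bar e$ has norm at most $(1+pYB)Q^p+B\le Q^{p+1}B$. □

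**Proof of Proposition 8.** Put $\varepsilon=1/(9p)$, and let $q\ge2F_p/\varepsilon$ be a power of two. Let $C$ be the image under $z$ of $S\cap\{f>0\}$. This convex set contains no point of $q^{-1}\mathbb Z^p$. Below, $S$ always denotes the initial polytope.

We proceed in stages $j=1,\dots,p$. We maintain coordinates $y=Uz+y^0$, where $U$ is unimodular, $y^0$ is integral, and both are moderate. Initially $y=z$. The coordinate $y_j$ is settled in stage $j$. Define

$$V_j=\{y_1=\dots=y_j=0\},\qquad \gamma_j=\max\Big\{0,\ \max_{S\cap V_j}f\Big\},$$

where a maximum over the empty set is $-\infty$. The inequality $f\le\gamma_0$ is valid for $S$. Also $\gamma_p=0$, because $V_p$ fixes $z$ at an integer point. It therefore suffices to derive $f\le\gamma_j$ from $f\le\gamma_{j-1}$ with $O(k)$ split cuts. We stop as soon as $\gamma_{j-1}=0$.

*Step 1: choosing $y_j$.* Let $P^*\in S\cap V_{j-1}$ attain $\gamma_{j-1}>0$, and let $Y$ be a moderate integer bound for $\|y\|_\infty$ on $S$. Apply the flatness theorem to $q(C\cap V_{j-1})$ in the coordinates $y_j,\dots,y_p$. It gives an integer vector $g\ne0$ along which $C\cap V_{j-1}$ has width at most $\varepsilon/2$.

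Let $Q=4pY/\varepsilon$. If $\|g\|_\infty>Q^p$, replace $g$ by the vector $v=(g-e)/s$ from (10). As $s>1$, the width along $v$ is at most $\varepsilon/2+2pY/Q=\varepsilon$. Dividing by the greatest common divisor, we obtain in either case a moderate primitive vector with width at most $\varepsilon$.

Complete this vector to a moderate unimodular matrix, and change the coordinates $y_j,\dots,y_p$ accordingly. Subtract an integer from the new $y_j$ so that $|y_j(P^*)|\le1/2$. There are at most $p$ such changes, so the coordinates remain moderate. Update $Y$.

For the rest of the stage write $y=(y_1,\dots,y_j)$ and $y^*=y(P^*)$. We have $y^*_i=0$ for $i<j$. For every $i\le j$, the width of $C\cap V_{i-1}$ along $y_i$ is at most $\varepsilon$.

If $\gamma_j=\gamma_{j-1}$, the stage is complete. Otherwise put

$$\hat f=\frac{f-\gamma_j}{\gamma_{j-1}-\gamma_j}.$$

The current polytope satisfies $\hat f\le1$, and our goal is $\hat f\le0$. Note that $\hat f(P^*)=1$, and that $z\in C$ at every point of $S$ with $\hat f>0$.

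*Step 2: a supply of inequalities.* For $i\le j$, every point $P$ of the current polytope that lies in $V_{i-1}$ satisfies

$$\hat f(P)\le2-9p\,|y_i(P)-y^*_i|. \tag{11}$$

To see this, let $d=|y_i(P)-y_i^*|$. If $d\le\varepsilon$, use $\hat f\le1$. Otherwise, for $\varepsilon/d<t\le1$, the point $(1-t)P^*+tP$ lies in $S\cap V_{i-1}$, and its image is outside $C$. Thus $1-t+t\hat f(P)\le0$. Letting $t$ decrease to $\varepsilon/d$ gives $\hat f(P)\le1-d/\varepsilon$.

By (11) and Farkas' lemma, for each sign the function

$$\frac{\hat f-2\mp9p(y_i-y_i^*)}{18pY}$$

is bounded above on the current polytope by a linear form in $y_1,\dots,y_{i-1}$. It is also at most 1. Lemma 9 makes the linear form moderate. After $O(1)$ split cuts we therefore have

$$\hat f\le2+e^T(y-y^*) \tag{12}$$

for moderate vectors $e=e^{i,\pm}$, $i\le j$. The $i$th coordinate of $e^{i,\pm}$ is $\pm9p$, and its later coordinates are zero. Inequality (12) also holds for $e=0$, and hence for all convex combinations of these vectors. This has the following consequence.

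$(*)$ *Given $i\le j$, $|\beta|\le9$, $0<\kappa\le9$, and $g\in\mathbb R^j$, some such convex combination $e$ satisfies $e_i=\beta$, $e_l=0$ for $l>i$, and $e_l\equiv g_l\pmod\kappa$ for $l<i$.*

Indeed, give weight $|\beta|/(9p)$ to the appropriate $e^{i,\pm}$. Then choose weights in $[0,1/p]$ for $e^{i-1,+},\dots,e^{1,+}$, in that order, to correct one coordinate at a time. Put the remaining weight on 0. For the resulting vector, (12) reads $\hat f\le2-\beta y_i^*+e^Ty$.

*Step 3: eliminating the coordinates.* Since $\hat f\le0$ on $S\cap V_j$, Farkas' lemma and Lemma 9 give $\hat f\le g^Ty$ with $g$ moderate. We modify $g$ by the following rule. Suppose that

$$\hat f\le g^Ty,\qquad \hat f\le\alpha+e^Ty,\qquad g-e=\kappa v,\qquad v\text{ integral},\quad 0\le\alpha\le\kappa.$$

Then $\hat f\le(e+\alpha v)^Ty$ is a split cut. It follows from the first inequality when $v^Ty\le0$, and from the second when $v^Ty\ge1$.

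Let $g$ be supported on the first $i$ coordinates. While $|g_i|>5$, choose $\beta\equiv g_i\pmod4$ with $|\beta|\le4$ and $\beta y_i^*\ge0$. Apply $(*)$ and the rule with $\kappa=4$ and $\alpha=2$. This replaces $g$ by $(g+e)/2$, and the new value of $|g_i|-4$ is at most half the old one. After $O(k)$ steps we have $|g_i|\le5$.

If now $g_i\ne0$, take $\beta=-4\operatorname{sgn}(g_i)$, $\kappa=|g_i|+4$, and $\alpha=4$. The rule applies because $2-\beta y_i^*\le4$. We have $v_i=\operatorname{sgn}(g_i)$, so the new $i$th coordinate is $\beta+4v_i=0$.

Doing this for $i=j,\dots,1$ gives $g=0$, that is, $\hat f\le0$. Each new $g$ is a convex combination of the old $g$ and $e$. Hence all vectors $g$ and $v$ remain moderate, with a uniform bound. □

### 4.4. Proof of the Main Theorem

**Proof of Theorem 3.** Let $f(x)\le0$ be valid for $K^0$, and let $q=2^t$ be given by Proposition 8. If $k\le t$, fixing all bits proves the inequality with fewer than $q^p$ cuts.

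Otherwise fix the lowest $t$ bits of every variable. This is a case analysis of size $q^p$. On each case,

$$x_j=r_j+qz_j,\qquad z_j=\sum_{i=t}^{k-1}2^{i-t}u^j_i,$$

for fixed integers $r_j$. If $z\in q^{-1}\mathbb Z^p$, then $x\in K^0$, and so $f\le0$. Proposition 8 therefore derives $f\le0$ on the case with $O(k)$ split cuts, each with $\log\Delta=O(k)$.

The remaining bits and their products satisfy (1) and (2) for $z$, with $k-t$ bits. By Theorem 5, each split cut can be replaced by $O(k\cdot k^{10p})$ lift-and-project cuts. The extra cuts only shrink the polytope, so the later split cuts remain split cuts. Lift these derivations by Lemma 1 and combine the $q^p$ cases. The total is $O(k^{10p+2})$. □

Since the bound does not involve the data, it extends to convex constraints. We define cuts for a convex set exactly as for a polytope.

**Corollary 10.** *Let $X\subseteq[0,2^k-1]^p\times\mathbb R^{n-p}$ be compact and convex, and let the linear inequality $f\le0$ hold at its mixed-integer points. For every $\eta>0$, the inequality $f\le\eta$ can be derived from the product expansion of $X$ with at most $C_pk^{10p+2}$ cuts.*

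**Proof.** Take a box containing $X$ whose first $p$ sides are $[0,2^k-1]$. Its mixed-integer points with $f\ge\eta$ form a compact set disjoint from $X$. Finitely many inequalities valid for $X$ cut off this set. Together with the box they define a polytope $K\supseteq X$ with $f\le\eta$ on $K^0$. Apply Theorem 3 to $K$ and use the same cuts for $X$. □

## 5. NECESSITY OF THE PRODUCT VARIABLES

Exponential lower bounds are known for lift-and-project proofs of 0-1 programs of growing dimension (Dash 2005), and also for stronger cuts (Sheshadri 2026). Here we need a lower bound for the expansion of a program with only two variables.

A *partial product expansion* consists of (1), together with (2) for a selected set of pairs of bits of each variable. For an integer $a$ with $0<a<2^k$, let

$$K(a)=\{x\in[0,2^k-1]^2\mid ax_1-x_2\le\tfrac12\}.$$

Its integer points satisfy $ax_1-x_2\le0$, which is a single split cut.

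**Theorem 11.** *(a) For each large $k$ there is an $a$ such that deriving $ax_1-x_2\le\frac14$ from the compact expansion of $K(a)$ requires $2^{\Omega(\sqrt k)}$ cuts.*

*(b) Let $m\ge k$, with $k^2/m$ sufficiently large. For every selection of at most $m$ pairs per variable, there is an $a$ such that deriving $ax_1-x_2\le\frac14$ from the partial product expansion of $K(a)$ requires $2^{\Omega((k^2/m)^{1/4})}$ cuts.*

By (b), a selection that gives a polynomial bound for all two-variable programs has $m=\Omega(k^2/\log^4k)$.

The proof embeds a knapsack problem of the type studied by Jeroslow (1974) in the multiplication by $a$. For even $d$, put

$$G(\xi)=\sum_{i=1}^d\xi_i-\frac d2,\qquad J_\delta=\{\xi\in[0,1]^d\mid G(\xi)\le\delta\}.$$

**Lemma 12.** *If $0<\delta\le2^{-d-2}$, then deriving $G\le\delta/2$ from $J_\delta$ by cuts on the coordinates $\xi_i$ requires at least $\binom d{d/2}$ cuts.*

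**Proof.** The vertices of $J_0$ are binary points of $J_\delta$, so every cut is valid for $J_0$. Discard the cuts that are valid for the whole cube. By Farkas' lemma, each remaining cut can be scaled to read $G\le\Lambda_t$, where $\Lambda_t$ is a nonnegative combination of the functions $1$, $\xi_i$, and $1-\xi_i$. Suppose there are $T<\binom d{d/2}$ of them.

Let $j_t$ be the coordinate used by cut $t$. Let $B_t$ be the set of indices $i$ for which $\xi_i$ has weight greater than $\delta$ in this representation of $\Lambda_t$. Among $B_t$ and $B_t\cup\{j_t\}$ there is at most one set of size $d/2$. Hence some set $Z$ of size $d/2$ differs from both, for every $t$. Let $v$ be the binary point whose zero coordinates form $Z$. Then $G(v)=0$.

Put $\delta_t=(1-\delta)^{2t}\delta$. We prove by induction on $t$ that

$$\Lambda_s(v)\ge\frac{\delta_t}{1-\delta}\quad\text{for all } 1\le s\le t. \tag{13}$$

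First note what (13) implies. For $i\in Z$, let $v^{t,i}$ be obtained by raising the $i$th coordinate of $v$ to $\delta_t$. Then

$$\Lambda_s(v^{t,i})\ge(1-\delta)\Lambda_s(v)\ge\delta_t=G(v^{t,i}),$$

so $v^{t,i}$ lies in $J_\delta$ and satisfies the first $t$ cuts.

For $t=0$, (13) is vacuous. For the induction step it suffices to show that $\Lambda_{t+1}(v)\ge(1-\delta)\delta_t$. If $B_{t+1}\not\subseteq Z$, then $\Lambda_{t+1}(v)>\delta$. Otherwise the choice of $Z$ provides an index $i\in Z$ outside $B_{t+1}\cup\{j_{t+1}\}$. The point $v^{t,i}$ is binary in coordinate $j_{t+1}$, so it also satisfies cut $t+1$. Thus

$$\delta_t\le\Lambda_{t+1}(v^{t,i})\le\Lambda_{t+1}(v)+\delta\,\delta_t,$$

as required.

The last polytope therefore contains a point with $G=\delta_T\ge(1-2T\delta)\delta>\delta/2$. □

**Proof of Theorem 11.** Let $d$ be even. Suppose we have integers $s_1,\dots,s_d$ and $s_*$, with $0\le s_i<s_*$ and $d<s_*\le k/2$, that satisfy two conditions.

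(A) The differences $s_i-s_l$, $i\ne l$, are distinct and have absolute value at least $d$.

(B) No selected pair for $x_1$ consists of two positions $s_i$. No selected pair for $x_2$ consists of two positions $s_*+s_i-s_l$ with $i\ne l$.

Put $a=\sum_l2^{s_*-s_l}$. For $\xi\in[0,1]^d$ set

$$x_1=\sum_i\xi_i2^{s_i},\qquad x_2=\frac d2\,2^{s_*}+\sum_{i\ne l}\xi_i2^{s_*+s_i-s_l}.$$

By (A), the terms of each sum occupy disjoint bit positions, all below $k$. We may thus assign to every bit either a constant in $\{0,1\}$ or one coordinate $\xi_i$. By (B), every selected product has a constant factor, so the product variables are also affine in $\xi$. Moreover,

$$ax_1-x_2=2^{s_*}G(\xi).$$

Under this affine map, the preimage of the expansion is $J_\delta$ with $\delta=2^{-s_*-1}\le2^{-d-2}$. Each cut pulls back to a cut on a coordinate of $\xi$, or to an inequality that is already valid. The target pulls back to $G\le\delta/2$. By Lemma 12, at least $\binom d{d/2}\ge2^d/(d+1)$ cuts are needed. It remains to choose the positions.

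For (a), condition (B) is vacuous, and we use the construction of Erdős and Turán (1941). Take an odd prime $\pi$ with $\sqrt k/4\le\pi\le\sqrt k/2$, and put

$$d=\pi-1,\qquad s_*=2\pi^2,\qquad s_i=2\pi i+(i^2\bmod\pi).$$

Distinct $s_i$ differ by more than $\pi$. If $s_i-s_l=s_{i'}-s_{l'}$ with $i\ne l$, then $i-l=i'-l'$ and $i^2-l^2\equiv i'^2-l'^2\pmod\pi$. It follows that $(i,l)=(i',l')$. Thus (A) holds with $d=\Omega(\sqrt k)$.

For (b), let $h=\lfloor k/4\rfloor$, and let $d$ be the largest even integer with $7d^4m<h^2$. Choose each $s_i$ uniformly from $\{0,\dots,h-1\}$ and $s_*$ uniformly from $\{h,\dots,2h-1\}$, all independently. A nonzero linear form in the $s_i$ takes any given value with probability at most $1/h$. Hence (A) fails with probability at most $(d^4+2d^3)/h$.

Two differently indexed positions in (B) equal a given ordered pair with probability at most $1/h^2$. For $x_1$ this follows from independence. For $x_2$, first prescribe the difference of the two positions and then prescribe $s_*$. Hence (B) fails with probability at most $2m(d^2+d^4)/h^2$.

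Since $m\ge h$, the two failure probabilities sum to at most $7d^4m/h^2<1$. Suitable positions therefore exist with $d=\Omega((k^2/m)^{1/4})$. □

## 6. CONCLUSIONS

Having to use every bit of an expansion does not mean having to use many cuts. With a fixed number of bounded integer variables, the product expansion admits lift-and-project proofs of every valid inequality whose length is polynomial in $\log M$. The compact expansion has the same bits and the same branch-and-bound trees on those bits. It admits short proofs for pure-integer programs with a fixed integral constraint matrix, but not in general.

Our results concern the number of cuts, and we make no claim about computation times. We have not tried to optimize the exponent $10p+2$, and we do not know whether the exponent must grow with $p$. For two variables, the worst case of the compact expansion lies between $2^{\Omega(\sqrt k)}$ and $2^{O(k)}$. It also remains open whether a natural separation rule on the product expansion achieves a polynomial bound.
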